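\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Detecting $p$-hacking under arbitrary Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests for $p$-hacking treat different papers as independent, although many papers analyze the same data. We study the null hypothesis that $n$ reported $t$-statistics are jointly normal with unit variances, with no restriction on their means or correlations. No valid test of this hypothesis is consistent against all non-monotone $p$-curves. A break in the $p$-curve at a prespecified point can nevertheless be detected, at almost no cost in rate. We construct a test that controls size in finite samples for all means and all correlation matrices. When studies are independent given unobserved common shocks, and the $p$-curve is sufficiently smooth apart from the break, it detects breaks of size $n^{-1/2+o(1)}$. This exponent is best possible even if the correlations are known. In addition, every fixed $p$-curve that is detectable under independence remains detectable, by a test tailored to it. Normal marginals alone do not suffice. The results establish what is possible in large samples; the constants are too large for direct use on current datasets.

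\bigskip

\noindent\textbf{Keywords:} $p$-curve, dependent tests, discontinuity, anti-concentration, detection boundary
\end{abstract}

\newpage

\section{Introduction}

When researchers try several analyses and report the most favorable one, they distort the distribution of published $p$-values. A large literature looks for this distortion in the \emph{$p$-curve}, or in the equivalent distribution of $t$-statistics \citep[e.g.,][]{gerber,simonsohn,brodeur}. Two features of the underlying studies are unknown to the meta-analyst: their true effects and their correlations. \citet{ekw} dealt with the first by deriving restrictions on the $p$-curve that hold for all true effects. For the second, they cluster by paper or draw one $p$-value per paper, which presumes that different papers are independent. Yet entire fields work with the same surveys, country panels, or asset returns.

We ask whether $p$-hacking can be detected when both features are unrestricted. The null hypothesis is that the $n$ reported $t$-statistics are jointly normal with unit variances. The data are then a single draw from a distribution with $n$ unknown means and $n(n-1)/2$ unknown correlations. No law of large numbers applies, and an honest literature can display a hump or a jump however large $n$ is.\footnote{The effect of correlation on histograms of normal statistics is studied by \citet{efron}, \citet{azriel}, and \citet{delattre}, among others. We are not aware of an earlier consistent test for $p$-hacking that is valid for all correlation matrices.} One might expect that nothing can be learned.

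Our main result shows that for breaks at a prespecified point, such as a jump at $p=0.05$, dropping independence does not change the exponent of the detection rate. We construct a test that has level $\alpha$ for every $n$, all means, and all correlation matrices. It detects breaks of size $n^{-1/2+o(1)}$ in a sufficiently smooth curve whenever studies are independent given some common shocks, which need not be specified. In a factor model where $p$-hackers choose between two two-sided tests, the smallest detectable share of $p$-hackers is therefore $n^{-1/2+o(1)}$, whether or not the correlations are known.

The test uses a new kind of restriction. Correlation can make an estimator of a jump large. It cannot, except with small probability, make two estimators that use different high frequencies large \emph{and nearly equal}. We prove this with constants that do not depend on the dimension or on the correlation matrix.

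We also show that every fixed curve that is detectable under independence remains detectable by some valid test, and we describe what is lost. Under independence, the projection test of \citet{faridani} is consistent against all such curves at once. Under arbitrary Gaussian dependence, no test is. Likewise, the location of a jump has to be specified in advance, and joint normality cannot be weakened to marginal normality.

Two qualifications apply throughout. First, our tests are far too conservative for samples of the size now available, so their role is to establish what can be detected and at what rate. Second, as in \citet{ekw}, the null hypothesis also excludes publication bias, and a rejection does not distinguish the two.

\section{The p-curve based on dependent tests}

This section states the null hypothesis and shows which goals are out of reach.

\subsection{Setup}

Let $T=(T_1,\dots,T_n)'$ be the reported $t$-statistics. We observe the two-sided $p$-values $2(1-\Phi(|T_i|))$, where $\Phi$ is the standard normal CDF and $\phi$ is its density.

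\begin{assumption}[No $p$-hacking]\label{ass:null}
$T\sim\cN(h,\Sigma)$, where $h\in\R^n$ and $\Sigma$ is positive semidefinite with unit diagonal.
\end{assumption}

A test is a function of the $p$-values. It has \emph{level} $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ for all $(h,\Sigma)$ in Assumption \ref{ass:null}. By conditioning, the bound also holds when $(h,\Sigma)$ is random. The usual model takes $\Sigma$ to be the identity and draws the $h_i$ independently from a distribution of true effects $\Pi$. The $T_i$ are then i.i.d.\ from $\Pi*\cN(0,1)$, and we call distributions of this form \emph{normal mixtures}.

\begin{definition}[Empirical $t$-curve]
The empirical $t$-curve $\hat\nu$ is the distribution that puts mass $1/(2n)$ on each of $\pm T_1,\dots,\pm T_n$.
\end{definition}

We write $\nu(\psi):=\int\psi\,d\nu$ and give the set of distributions on $\R$ the topology of weak convergence. If a symmetric $t$-curve has density $f$, its $p$-curve is $g(p)=f(x)/\phi(x)$, where $x=\Phi^{-1}(1-p/2)$. A jump of $g$ at $0.05$ is thus a jump of $f$ at $1.96$.

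\subsection{Limits to detection}

A sequence of tests is consistent against an alternative if its rejection probability tends to one as $n\to\infty$.

\begin{theorem}[Impossibility results]\label{thm:limits}
\text{ }
\begin{enumerate}[label=(\roman*)]
\item No sequence of level $\alpha$ tests is consistent against all i.i.d.\ samples whose $p$-curve fails to be non-increasing.
\item No sequence of level $\alpha$ tests is consistent against all i.i.d.\ samples whose $t$-curve has a density with a jump somewhere.
\item Suppose a test rejects with probability at most $\alpha$ whenever each $T_i$ is marginally normal with unit variance. Then its power is at most $(1+\varepsilon)\alpha$ against independent $T_i$ whose densities are bounded by $(1+\varepsilon)\phi(\cdot-h_i)$, for any $h$ and $\varepsilon>0$.
\end{enumerate}
\end{theorem}

The proof of part (i) uses only $h=0$ and a fixed common correlation $\rho>0$, which can be arbitrarily small. Under this null, any test that is consistent against all violations of non-increasingness rejects with probability tending to one. Part (iii) applies when a share $\varepsilon$ of researchers choose between two analyses of the same effect. It shows that no argument based only on the marginal distributions can succeed.

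\section{Testable restrictions under arbitrary correlation}

We give two restrictions that do survive. The first concerns the balance of the $t$-curve around a point $c$. For $\delta>0$, let
\[
H_\delta(\nu):=\int\frac{x-c}{(x-c)^2+\delta^2}\,d\nu(x).
\]

\begin{theorem}[Tail bound]\label{thm:tail}
Let $T$ be jointly normal with all variances at least $\sigma^2>0$. For all $c\in\R$ and $\delta,\lambda>0$,
\[
\Pr\big(|H_\delta(\hat\nu)|>\lambda\big)\le\frac{18}{\sigma\lambda}.
\]
\end{theorem}

The bound does not depend on $\delta$, whereas a jump at $c$ makes $|H_\delta|$ grow like $\log(1/\delta)$. Theorem \ref{thm:tail} is a Gaussian counterpart of Kolmogorov's inequality for conjugate functions, to which the proof reduces it by rotating $T-h$ into an independent copy. Such rotations were used by \citet{pisier}, and by \citet{pillai} to show that convex combinations of ratios of two i.i.d.\ centered normal vectors are Cauchy.

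Logarithmic growth is enough for consistency, but it is very slow. The second restriction is much finer, and it uses the fact that the variances are equal to one. For $a>b>0$, let $\mathcal{W}(a,b)$ be the set of real functions
\[
\psi(x)=\int e^{\ii\omega x}\,d\mu(\omega),
\]
where $\mu$ is a complex measure of total variation at most one that is supported on $\{\omega:a-b\le|\omega|\le a+b\}$. These functions oscillate at frequencies close to $a$.

\begin{theorem}[No agreement across frequencies]\label{thm:freq}
Let $\alpha\in(0,1)$, let $k\ge1$ be an integer, and let $\xi\ge100k/\alpha$. Under Assumption \ref{ass:null}, for any $\psi_1\in\mathcal{W}(\xi,\sqrt\xi)$ and $\psi_2\in\mathcal{W}(2\xi,\sqrt\xi)$,
\[
\Pr\Big(|\hat\nu(\psi_1)|>\Lambda\big\{|\hat\nu(\psi_1)-\hat\nu(\psi_2)|+\xi^{-k/2}\big\}\Big)\le\alpha,
\]
where $\Lambda:=\big(5\cdot10^4\,k^2\log(\xi)/\alpha\big)^{4k}$.
\end{theorem}

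For fixed $k$, the factor $\Lambda$ is only a power of $\log\xi$. Unless the two averages are negligible, they are therefore unlikely to agree to a relative precision better than a negative power of $\log\xi$.

To see why, write $T_i=h_i+a_i'Z$ with $Z$ standard normal. Each $a_i$ is a unit vector, so for every correlation matrix $\hat\nu(\psi_1)$ and $\hat\nu(\psi_2)$ are approximate eigenfunctions in $Z$ of the Ornstein--Uhlenbeck operator $\cL$, with eigenvalues $\xi^2$ and $4\xi^2$. A polynomial in $\cL$ applied to their difference thus recovers $\hat\nu(\psi_1)$. It remains to show that $\cL$ is unlikely to turn a small value into a large one. For this we adapt the relative anti-concentration inequality for Gaussian polynomials of \citet{kane11,kane13}, which \citet{kelley} iterate to bound higher derivatives. Their bounds depend on the degree, which would be of order $\xi^2$ here and is too large for our purpose. Lemma \ref{lem:OU} in the Appendix gives a bound that depends on the frequency instead.

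\section{Statistical tests for p-hacking}

We now turn these restrictions into tests. Each rejection region is a fixed open set of $t$-curves. None of the tests uses a variance estimate, cluster labels, or even the sample size.

\subsection{A test for continuity}

Fix the threshold $c$, and let $\delta_j:=\exp(-j^3)$. Reject if
\begin{equation}\label{eq:test1}
|H_{\delta_j}(\hat\nu)|>18j(j+1)/\alpha\quad\text{for some integer }j\ge1.
\end{equation}

\begin{theorem}[Consistency against jumps]\label{thm:cont}
Test \eqref{eq:test1} has level $\alpha$, and it keeps this level if the variances are only known to be at least one. Suppose that $\hat\nu$ converges in distribution to a possibly random $\nu$ that almost surely has, near $c$, a density with finite and distinct one-sided limits at $c$. Then the test is consistent.
\end{theorem}

Theorem \ref{thm:cont} requires no independence under either hypothesis. Compared with Theorem \ref{thm:limits}(ii), it says that correlation can create a jump but cannot place it at a given point.

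\subsection{A test with a nearly parametric rate}

We allow for a jump in the $m$th derivative of the density, where $m\ge0$ is given. Fix $r>0$ and a real function $w$ that vanishes outside $(-r,r)$, equals one near zero, and satisfies $\sup|w^{(j)}|\le A_w^{j+1}(j!)^2$ for some $A_w$ and all $j\ge0$. The usual cutoff function built from $e^{-1/x}$ qualifies. Define
\[
\hat J(\xi):=\Re\Big[(-\ii\xi)^{m+1}\int w(x-c)\,e^{\ii\xi(x-c)}\,d\hat\nu(x)\Big].
\]
For large $\xi$, this estimates the jump at $c$.\footnote{Recovering jumps from high frequencies, or from the logarithmic growth of the conjugate function, goes back to Fej\'er and Luk\'acs; see \citet{zygmund}.} Write $w(x)=\int e^{\ii\omega x}\tilde w(\omega)\,d\omega$, and set
\[
\xi_k:=(10k/\alpha)^{60k},\qquad
\gamma_k:=(2\xi_k)^{m+1}\Big(\xi_k^{-k/2}\int|\tilde w|+3\int_{|\omega|>\sqrt{\xi_k}}|\tilde w|\Big).
\]
The test rejects when two estimates of the jump agree too well, that is, if
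\begin{equation}\label{eq:test2}
|\hat J(\xi_k)|>\sqrt{\xi_k}\,\big\{|\hat J(\xi_k)-\hat J(2\xi_k)|+\gamma_k\big\}\quad\text{for some integer }k\ge1.
\end{equation}

The alternatives add a small break to a smooth curve. They are unrestricted outside $I:=[c-r,c+r]$.

\begin{assumption}[Break of size $\varepsilon$]\label{ass:break}
On $I$, the distribution $\nu$ has density $f_0+\varepsilon u$, where, for a constant $A$:
\begin{enumerate}[label=(\roman*)]
\item $\sup_I|f_0^{(j)}|\le A^{j+1}(j!)^2$ for all $j\ge0$;
\item on each side of $c$, up to the endpoints, $u$ has continuous derivatives of orders $0,\dots,m+2$ that are bounded in absolute value by $A$;
\item $u^{(j)}(c+)=u^{(j)}(c-)$ for $j<m$, and $|u^{(m)}(c+)-u^{(m)}(c-)|\ge1/A$.
\end{enumerate}
\end{assumption}

Part (i) holds for all mixtures of normal densities with variances bounded away from zero. We measure sampling error by
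\[
d(\hat\nu,\nu):=\int_I\big|\hat\nu([c-r,x])-\nu([c-r,x])\big|\,dx.
\]
The following theorem is our main result.

\begin{theorem}[Nearly parametric detection]\label{thm:main}
\text{ }
\begin{enumerate}[label=(\roman*)]
\item Test \eqref{eq:test2} has level $\alpha$ for every $n$.
\item There is $\Delta_0>0$, depending only on $(\alpha,m,r,w,A)$, with the following property. If $\nu$ satisfies Assumption \ref{ass:break}, $0<\Delta\le\Delta_0$, $d(\hat\nu,\nu)\le\Delta$, and
\[
\varepsilon\ge\Delta\exp\Big\{30(m+3)\sqrt{\log(1/\Delta)\log\log(1/\Delta)}\Big\},
\]
then the test rejects.
\item Suppose the statistics fall into groups of sizes $n_1,n_2,\dots$ that are independent given a $\sigma$-field $\mathcal{F}_n$, and $n_*:=n^2/\sum_ln_l^2\to\infty$. Fix $A$, and let
\begin{equation}\label{eq:rate}
\varepsilon_n\ge n_*^{-1/2}\exp\Big\{30(m+3)\sqrt{\log n_*\log\log n_*}\Big\}.
\end{equation}
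Then the probability that $\E[\hat\nu\mid\mathcal{F}_n]$ satisfies Assumption \ref{ass:break} with $\varepsilon=\varepsilon_n$ and the test fails to reject tends to zero.
\end{enumerate}
\end{theorem}

Part (ii) is deterministic: whatever the source of the sampling error $\Delta$, a break of size $\Delta^{1-o(1)}$ is detected. In part (iii), the right-hand side of \eqref{eq:rate} is $n_*^{-1/2+o(1)}$, and $n_*=n$ when the studies are conditionally independent. The groups and $\mathcal{F}_n$ describe the alternative only. The analyst need not know them, and they play no role in size control.

A known approximation error, due to rounding for example, can be accommodated. Suppose that under the null $n^{-1}\sum_i|T_i-T_i^*|\le\delta$ for some $T^*$ satisfying Assumption \ref{ass:null}. Replacing $T^*$ by $T$ changes $\hat J(\xi_k)$ and $\hat J(2\xi_k)$ by at most $(2\xi_k)^{m+2}(\sup|w|+\sup|w'|)\delta$. Adding three times this amount to $\gamma_k$ preserves the level, and the proof of part (ii) is unchanged for $\Delta\ge\delta$.

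\subsection{Tests against general p-curves}

Not all $p$-hacking produces a break. An i.i.d.\ sample from a normal mixture cannot be detected even under independence, because its distribution is a mixture of null distributions. The next theorem shows that dependence adds no further undetectable curves.

\begin{theorem}[Detectable curves]\label{thm:general}
Let $\nu$ be a symmetric distribution that is not a normal mixture, and let $\alpha\in(0,1)$. There is an open set $\mathcal{O}\ni\nu$ such that $\Pr(\hat\nu\in\mathcal{O})\le\alpha$ under Assumption \ref{ass:null}, for all $n$, $h$, and $\Sigma$.
\end{theorem}

The test that rejects when $\hat\nu\in\mathcal{O}$ is consistent whenever $\hat\nu$ converges to $\nu$ in probability. By splitting $\alpha$, one test can cover any countable collection of such curves, including a dense one. By Theorem \ref{thm:limits}(i), no test covers them all.

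\section{Application to two forms of p-hacking}

We apply Theorem \ref{thm:main} to two-sided versions of the threshold and minimum strategies analyzed by \citet{ekwpower}. Researcher $i$ has access to two $t$-statistics,
\[
X_{il}=h_i+b_i'U+s_ie_{il},\qquad l=1,2,\qquad|b_i|^2+s_i^2=1.
\]
Here $U$ is a standard normal vector of common shocks of any dimension, and the $e_{il}$ are i.i.d.\ standard normal and independent of $U$. All parameters may depend on $n$. We assume that, for a fixed $B\ge1$, all $s_i\ge1/B$ and at least $n/B$ of the $h_i$ lie in $[-B,B]$.

Each researcher $p$-hacks with probability $\varepsilon_n$, independently of everything else, and otherwise reports $X_{i1}$. Under the \emph{minimum strategy}, a $p$-hacker reports the statistic with the smaller $p$-value. Under the \emph{threshold strategy}, she reports $X_{i1}$ if $|X_{i1}|>1.96$ and follows the minimum strategy if not. For the threshold strategy we use test \eqref{eq:test2} with $(c,m,r)=(1.96,0,1)$. The minimum strategy creates a kink at zero, and we use $(c,m,r)=(0,1,1)$.

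\begin{theorem}[Detection boundary]\label{thm:boundary}
In this model, the following holds under either strategy.
\begin{enumerate}[label=(\roman*)]
\item If $\varepsilon_n\ge n^{-1/2}\exp\{120\sqrt{\log n\log\log n}\}$, then test \eqref{eq:test2} is consistent.
\item If $\varepsilon_n=o(n^{-1/2})$, then every test has power at most $\alpha+o(1)$, even if it is only required to have size $\alpha$ at the true mean and covariance matrix of $(X_{11},\dots,X_{n1})$.
\end{enumerate}
\end{theorem}

Knowing all true effects and all correlations thus lowers the detectable share of $p$-hackers by at most a factor $n^{o(1)}$. If the strategy is unknown, both tests can be run at level $\alpha/2$.

\section{Conclusion}

For jointly normal $t$-statistics, $p$-hacking can be detected without restricting the dependence between studies under the null. Omnibus tests of the shape of the $p$-curve lose their validity. A break at a prespecified point remains detectable, and against smooth, conditionally independent alternatives the exponent of the detection rate is the same as when the correlations are known. Two questions remain open: whether the factor $n^{o(1)}$ can be reduced to a power of $\log n$, and whether a test with the same size guarantee can have useful power at current sample sizes.

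\begin{thebibliography}{99}

\bibitem[Azriel and Schwartzman(2015)]{azriel}
Azriel, D. and Schwartzman, A. (2015).
The empirical distribution of a large number of correlated normal variables.
{\em Journal of the American Statistical Association}, 110(511):1217--1228.

\bibitem[Brodeur et~al.(2020)]{brodeur}
Brodeur, A., Cook, N., and Heyes, A. (2020).
Methods matter: $p$-hacking and publication bias in causal analysis in economics.
{\em American Economic Review}, 110(11):3634--3660.

\bibitem[Delattre and Roquain(2016)]{delattre}
Delattre, S. and Roquain, E. (2016).
On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing.
{\em Bernoulli}, 22(1):302--324.

\bibitem[Efron(2007)]{efron}
Efron, B. (2007).
Correlation and large-scale simultaneous significance testing.
{\em Journal of the American Statistical Association}, 102(477):93--103.

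\bibitem[Elliott et~al.(2022)]{ekw}
Elliott, G., Kudrin, N., and W\"uthrich, K. (2022).
Detecting $p$-hacking.
{\em Econometrica}, 90(2):887--906.

\bibitem[Elliott et~al.(2024)]{ekwpower}
Elliott, G., Kudrin, N., and W\"uthrich, K. (2024).
The power of tests for detecting $p$-hacking.
{\em arXiv:2205.07950}.

\bibitem[Faridani(2026)]{faridani}
Faridani, S. (2026).
When is $p$-hacking detectable?
{\em arXiv:2506.20035}.

\bibitem[Gerber and Malhotra(2008)]{gerber}
Gerber, A. and Malhotra, N. (2008).
Do statistical reporting standards affect what is published? Publication bias in two leading political science journals.
{\em Quarterly Journal of Political Science}, 3(3):313--326.

\bibitem[Kane(2011)]{kane11}
Kane, D.~M. (2011).
A small PRG for polynomial threshold functions of Gaussians.
In {\em IEEE Symposium on Foundations of Computer Science}.

\bibitem[Kane(2013)]{kane13}
Kane, D.~M. (2013).
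The correct exponent for the Gotsman--Linial conjecture.
In {\em IEEE Conference on Computational Complexity}.

\bibitem[Katznelson(2004)]{katznelson}
Katznelson, Y. (2004).
{\em An Introduction to Harmonic Analysis}, 3rd edition.
Cambridge University Press.

\bibitem[Kelley and Meka(2021)]{kelley}
Kelley, Z. and Meka, R. (2021).
Random restrictions and PRGs for PTFs in Gaussian space.
{\em arXiv:2103.14134}.

\bibitem[Pillai and Meng(2016)]{pillai}
Pillai, N.~S. and Meng, X.-L. (2016).
An unexpected encounter with Cauchy and L\'evy.
{\em Annals of Statistics}, 44(5):2089--2097.

\bibitem[Pisier(1988)]{pisier}
Pisier, G. (1988).
Riesz transforms: a simpler analytic proof of P.~A.~Meyer's inequality.
In {\em S\'eminaire de Probabilit\'es XXII}. Springer.

\bibitem[Simonsohn et~al.(2014)]{simonsohn}
Simonsohn, U., Nelson, L.~D., and Simmons, J.~P. (2014).
P-curve: a key to the file-drawer.
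{\em Journal of Experimental Psychology: General}, 143(2):534--547.

\bibitem[Zygmund(2002)]{zygmund}
Zygmund, A. (2002).
{\em Trigonometric Series}, 3rd edition.
Cambridge University Press.

\end{thebibliography}

\appendix

\section{Auxiliary results}

Let $\Theta$ be uniform on $[0,2\pi)$, and let $K(z):=(1+z)/(1-z)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. A standard normal $W$ satisfies $\|W\|_q\le\sqrt q$ for $q\ge2$.

Part (i) of the first lemma is Kolmogorov's inequality \citep[see][Chapter III]{katznelson}. We include the short proof to fix the constant.

\begin{lemma}\label{lem:circle}
Let $\lambda>0$.
\begin{enumerate}[label=(\roman*)]
\item If $S(z)=\sum_j\beta_jK(q_jz)$ is a finite sum with $\beta_j\ge0$ and $|q_j|\le1$, then $\Pr(|S(e^{\ii\Theta})|>\lambda)\le2S(0)/\lambda$.
\item If $v$ is a real trigonometric polynomial of degree at most $N$, then $\Pr(|v'(\Theta)|>\lambda|v(\Theta)|)\le2N/\lambda$.
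\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\Re S\ge0$ in the unit disc. The rational function $S/(S+\lambda)$ is therefore bounded there and has no pole on the closed disc. Its real part is non-negative, and it is at least $1/2$ where $|S|\ge\lambda$. Its mean over the unit circle is $S(0)/(S(0)+\lambda)$. Markov's inequality gives the claim.

(ii) We may assume $v$ is not constant. Factorizing gives $|v(\theta)|=C\prod_j|1-q_je^{\ii\theta}|$, with at most $2N$ factors and $|q_j|\le1$. Here we use that $|z-\zeta|=|1-\bar\zeta z|=|\zeta||1-z/\zeta|$ for $|z|=1$ and $\zeta\ne0$. Away from the zeros of $v$, differentiating $\log|v|$ gives $v'/v=\Im\sum_j\frac12K(q_je^{\ii\theta})$. Now apply (i).
\end{proof}

Let $Z$ and $Y$ be independent standard normal vectors in $\R^d$, and define
\[
\cL\Psi(z):=z'\nabla\Psi(z)-\operatorname{tr}\nabla^2\Psi(z).
\]

\begin{lemma}\label{lem:OU}
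Let $\Psi$ be entire on $\mathbb{C}^d$ and real on $\R^d$. Suppose that
\[
\|\Psi(Z\cosh y+\ii Y\sinh y)\|_2\le V
\]
for some $y>0$. Then, for $\lambda\ge N\ge2/y$ and $\eta>0$,
\[
\Pr\Big(|\cL\Psi(Z)|>\lambda^2\{|\Psi(Z)|+2\eta\}\Big)\le240\Big(\frac N\lambda+\frac{V^2e^{-2Ny}}{\eta^2}\Big).
\]
\end{lemma}

\begin{proof}
The function $v(\theta):=\Psi(Z\cos\theta+Y\sin\theta)$ is entire and $2\pi$-periodic. Write $v(\theta)=\sum_{l\in\mathbb{Z}}c_le^{\ii l\theta}$, where $|c_l|=|c_{-l}|$. A real shift of $\theta$ rotates the pair $(Z,Y)$ and leaves its distribution unchanged. Hence $v$ is stationary under real shifts, and so are $v_N(\theta):=\sum_{|l|\le N}c_le^{\ii l\theta}$ and $\varrho:=v-v_N$.

By stationarity and Parseval's identity,
\[
\sum_l\E|c_l|^2e^{-2ly}=\E|v(\ii y)|^2\le V^2.
\]
Since $l^4e^{-2ly}$ is decreasing for $l\ge2/y$, it follows that
\begin{align*}
\E\varrho(0)^2&=\sum_{|l|>N}\E|c_l|^2\le2V^2e^{-2Ny},\\
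\E\varrho''(0)^2&=\sum_{|l|>N}l^4\E|c_l|^2\le2N^4V^2e^{-2Ny}.
\end{align*}
Thus $|\varrho(0)|\le\eta$ and $|\varrho''(0)|\le N^2\eta$, except with probability at most $4V^2e^{-2Ny}/\eta^2$. Next, apply Lemma \ref{lem:circle}(ii) to $v_N$ and to $v_N'$ conditionally on $(Z,Y)$, and use stationarity. This gives $|v_N''(0)|\le\lambda^2|v_N(0)|$, except with probability at most $4N/\lambda$. Combining these bounds,
\begin{equation}\label{eq:second}
\Pr\Big(|v''(0)|>\lambda^2\{|\Psi(Z)|+2\eta\}\Big)\le4\Big(\frac N\lambda+\frac{V^2e^{-2Ny}}{\eta^2}\Big).
\end{equation}

By the chain rule, $v''(0)=-\cL\Psi(Z)+D$, where
\[
D:=Y'\nabla^2\Psi(Z)Y-\operatorname{tr}\nabla^2\Psi(Z).
\]
Condition on $Z$, and let $\tau_j$ be the eigenvalues of $\nabla^2\Psi(Z)$. Then $\E D=0$, $\E D^2=2\sum_j\tau_j^2$, and $\E D^4=3(\E D^2)^2+48\sum_j\tau_j^4\le15(\E D^2)^2$. The inequalities of H\"older and Cauchy--Schwarz give
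\[
\E D^2/15\le(\E|D|)^2=4(\E\max\{D,0\})^2\le4\E D^2\Pr(D\ge0).
\]
So $D\ge0$ with conditional probability at least $1/60$, which is also true if $D$ vanishes identically. The same holds for $D\le0$. Therefore $\Pr(|v''(0)|\ge|\cL\Psi(Z)|\mid Z)\ge1/60$, and the lemma follows from \eqref{eq:second}.
\end{proof}

We apply Lemma \ref{lem:OU} to real functions of the form
\begin{equation}\label{eq:wave}
\Psi(z)=\int e^{\ii\omega'z}\,dM(\omega),
\end{equation}
where $M$ is a compactly supported complex measure on $\R^d$. Set $\Psi_0:=\Psi$ and $\Psi_{j+1}:=(\cL-j)\Psi_j$. With $\E_W$ denoting expectation over an independent standard normal scalar $W$,
\begin{equation}\label{eq:Psij}
\Psi_j(z)=\int e^{\ii\omega'z}\,\E_W\big[(|\omega|^2+\ii\omega'z+|\omega|W)^j\big]\,dM(\omega).
\end{equation}
To verify this, put $s=\ii\omega'z$, $a=|\omega|^2$, and $p_j(s)=\E_W(a+s+\sqrt aW)^j$. On functions of $s$, the operator $\cL$ acts as $s\partial_s+a\partial_s^2$. We have $p_j'=jp_{j-1}$, and Gaussian integration by parts gives $p_{j+1}=(a+s)p_j+ap_j'$. Hence
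\[
\cL(e^sp_j)=e^s\big\{(a+s)p_j+ap_j'+(a+s)p_j'+ap_j''\big\}=e^s(p_{j+1}+jp_j),
\]
and \eqref{eq:Psij} follows by induction.

\begin{lemma}\label{lem:iterate}
Let $\alpha$, $k$, and $\xi$ be as in Theorem \ref{thm:freq}, and let $\Gamma:=15360\,k^2\log(\xi)/\alpha$. Suppose $M$ in \eqref{eq:wave} has total variation at most $2$ and is supported on $\{|\omega|\le2.1\xi\}$. With probability at least $1-\alpha/2$,
\[
|\Psi_j(Z)|\le(4\Gamma^2\xi^2)^j\big\{|\Psi(Z)|+\xi^{-k/2}\big\}\quad\text{for all }j=0,\dots,2k.
\]
\end{lemma}

\begin{proof}
Take $y=1/(4\xi)$ and $z=Z\cosh y+\ii Y\sinh y$. For $|\omega|\le2.1\xi$ and $1\le j\le2k$, using $\xi\ge100k$,
\begin{gather*}
\|e^{\ii\omega'z}\|_4=\exp(2|\omega|^2\sinh^2y)\le2,\\
\big\||\omega|^2+\ii\omega'z+|\omega|W\big\|_{4j}\le|\omega|^2+3|\omega|\sqrt{8k}\le5\xi^2.
\end{gather*}
By \eqref{eq:Psij} and the inequalities of Minkowski, H\"older, and Jensen, $\|\Psi_j(z)\|_2\le4(5\xi^2)^j$ for $0\le j\le2k$.

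Apply Lemma \ref{lem:OU} to $\Psi_j$ with $N=8k\xi\log\xi$, $\lambda=\Gamma\xi$, and $\eta=(5\xi^2)^j\xi^{-k/2}$. The exceptional probability is at most
\[
\frac{1920\,k\log\xi}{\Gamma}+3840\,\xi^{-3k}\le\frac{\alpha}{8k}+\frac{\alpha}{8k}.
\]
So with probability at least $1-\alpha/2$, for all $j=0,\dots,2k-1$,
\[
|\Psi_{j+1}(Z)|\le(\Gamma^2\xi^2+j)|\Psi_j(Z)|+2\Gamma^2\xi^2(5\xi^2)^j\xi^{-k/2}.
\]
The claim follows by induction, since $j\le\Gamma^2\xi^2$ and $5\le4\Gamma^2$.
\end{proof}

\section{Proofs}

If $T$ is jointly normal, so is $(T',-T')'$, with the same set of variances. In the proofs of Theorems \ref{thm:tail}, \ref{thm:freq}, and \ref{thm:general} we therefore relabel and treat $\hat\nu$ as the ordinary empirical distribution of $T_1,\dots,T_n$.

\subsection{Proof of Theorem \ref{thm:limits}}

Let $Z_0,Z_1,\dots$ be i.i.d.\ standard normal.

\medskip

\noindent\textit{Claim (i):} For $\rho\in(0,1)$, the statistics $T_i=\sqrt\rho Z_0+\sqrt{1-\rho}Z_i$ satisfy Assumption \ref{ass:null}. Given $Z_0$, they are i.i.d.\ normal with variance less than one. Their $p$-curve is then positive and tends to zero as $p\to0$, so it is not non-increasing. For tests that are consistent against all such samples, the conditional rejection probability tends to one for every $Z_0$. By dominated convergence, so does the unconditional one.

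\medskip

\noindent\textit{Claim (ii):} Let $T_i=h_i+Z_0$, with $h_i$ i.i.d.\ uniform on $[0,1]$ and independent of $Z_0$. Given $h$, Assumption \ref{ass:null} holds. Given $Z_0$, the $T_i$ are i.i.d.\ uniform on $[Z_0,Z_0+1]$, and the density of their $t$-curve jumps at $\max\{|Z_0|,|Z_0+1|\}$. Conclude as in (i).

\medskip

\noindent\textit{Claim (iii):} Let $f_i$ be the densities under the alternative. With probability $1/(1+\varepsilon)$, draw the $T_i$ independently from the $f_i$. Otherwise, draw them independently from the densities $\{(1+\varepsilon)\phi(\cdot-h_i)-f_i\}/\varepsilon$. Each $T_i$ is marginally $\cN(h_i,1)$, so the power divided by $1+\varepsilon$ is at most $\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:tail}}

Let $\tilde T$ be an independent copy of $T$. For every $\theta$, the vector
\[
T(\theta):=h+(T-h)\cos\theta+(\tilde T-h)\sin\theta
\]
is distributed as $T$. Its coordinates are $h_i+R_i\cos(\theta-\theta_i)$, where $R_i^2/\operatorname{Var}(T_i)\sim\chi^2_2$. It thus suffices to bound the tail of $H(\Theta)$, where $\Theta$ is independent of $(T,\tilde T)$ and
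\[
H(\theta):=\frac1n\sum_i\Re\frac1{\zeta_i+R_i\cos(\theta-\theta_i)},\qquad\zeta_i:=h_i-c+\ii\delta.
\]

For non-real $\zeta$ and $R>0$, the equation $Rq^2+2\zeta q+R=0$ has a root with $|q|<1$. For $z=e^{\ii\theta}$ we have $\zeta+R\cos\theta=-\frac R{2q}(1-qz)(1-q\bar z)$, and therefore
\[
\frac1{\zeta+R\cos\theta}=\frac\kappa2\{K(qz)+K(q\bar z)\},\qquad\kappa:=\frac{-2q}{R(1-q^2)},
\]
where $\kappa^2=1/(\zeta^2-R^2)$. The real part equals
\[
\frac{\Re\kappa}2\Re\{K(qz)+K(\bar qz)\}-\frac{\Im\kappa}2\Im\{K(qz)-K(\bar qz)\}.
\]
The function $\Re K(qz)$ is positive and has mean one on the circle. Average over $i$, sort the imaginary parts by the sign of their coefficients, and let $\kappa_*:=n^{-1}\sum_i|\kappa_i|$. We obtain
\[
H(\theta)=S_0(\theta)+\Im S_1(e^{\ii\theta})-\Im S_2(e^{\ii\theta}),
\]
where $|S_0|$ has mean at most $\kappa_*$ on the circle, and $S_1$ and $S_2$ are as in Lemma \ref{lem:circle}(i) with $S_1(0),S_2(0)\le\kappa_*/2$. Given $(T,\tilde T)$, each of the three terms exceeds $\lambda/3$ in absolute value with probability at most $3\kappa_*/\lambda$. Hence $\Pr(|H(\Theta)|>\lambda)\le9\E\kappa_*/\lambda$.

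Finally, $|\zeta_i^2-R_i^2|=|\zeta_i-R_i||\zeta_i+R_i|\ge|(h_i-c)^2-R_i^2|$, and the density of $R_i^2$ is at most $1/(2\sigma^2)$. So
\[
\E|\kappa_i|\le\int_0^\infty\min\{1,(\sigma t)^{-2}\}\,dt=2/\sigma,
\]
which gives the bound. \qed

\subsection{Proof of Theorem \ref{thm:freq}}

Write $T_i=h_i+a_i'Z$ with $|a_i|=1$. For $l=1,2$, substituting into the definition of $\mathcal{W}$ gives
\[
\hat\nu(\psi_l)=\int e^{\ii\omega'Z}\,dM_l(\omega),
\]
where $M_l$ has total variation at most one and is supported on $\{\omega\in\R^d:||\omega|-l\xi|\le\sqrt\xi\}$. Let $\Psi$ be given by \eqref{eq:wave} with $M=M_1-M_2$, so that $\Psi(Z)=\hat\nu(\psi_1)-\hat\nu(\psi_2)$. Since $\xi\ge100$, Lemma \ref{lem:iterate} applies.

\medskip

\noindent\textit{Step 1: A polynomial that separates the frequencies.} Let
\[
P(t):=\sum_{j=0}^{k-1}\binom{2k-1}jt^j(1-t)^{2k-1-j}.
\]
By the binomial theorem, $1-P(t)=P(1-t)$ is the sum of the terms with $j\ge k$. So for complex $t$,
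\begin{equation}\label{eq:flat}
|1-P(t)|=|P(1-t)|\le4^{k-1}|t|^k(1+|t|)^{k-1}.
\end{equation}
Put $Q(x):=P((x-1)/3)=\sum_{j=0}^{2k-1}\beta_jx^j$. The absolute values of the coefficients of $(x-1)/3$ and of $(4-x)/3$ sum to $2/3$ and $5/3$, so $\sum_j|\beta_j|\le(7/3)^{2k-1}$. Define
\[
R:=\sum_{j=0}^{2k-1}\beta_j\xi^{-2j}\Psi_j(Z).
\]
By Lemma \ref{lem:iterate}, with probability at least $1-\alpha/2$,
\begin{equation}\label{eq:Rsmall}
|R|\le(10\Gamma^2)^{2k-1}\big\{|\Psi(Z)|+\xi^{-k/2}\big\}.
\end{equation}

\noindent\textit{Step 2: $R$ is close to $\hat\nu(\psi_1)$.} Let $x_\omega:=(|\omega|^2+\ii\omega'Z+|\omega|W)/\xi^2$. By \eqref{eq:Psij},
\[
\hat\nu(\psi_1)-R=\int e^{\ii\omega'Z}\E_W[1-Q(x_\omega)]\,dM_1(\omega)+\int e^{\ii\omega'Z}\E_W[Q(x_\omega)]\,dM_2(\omega).
\]
On the support of $M_l$,
\[
\frac13\|x_\omega-l^2\|_{2k}\le\frac13\Big(\frac{4.1}{\sqrt\xi}+\frac{4.2\sqrt{2k}}{\xi}\Big)\le\frac{1.6}{\sqrt\xi}\le0.16.
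\]
Use \eqref{eq:flat} with $t=(x_\omega-1)/3$ in the first integral and $t=(4-x_\omega)/3$ in the second. H\"older's inequality gives
\[
\E|\hat\nu(\psi_1)-R|\le2\cdot4^{k-1}(1.6/\sqrt\xi)^k(1.16)^{k-1}\le\tfrac12\,8^k\xi^{-k/2}.
\]
Hence $|\hat\nu(\psi_1)-R|\le8^k\xi^{-k/2}/\alpha$ with probability at least $1-\alpha/2$. Together with \eqref{eq:Rsmall}, this proves the theorem, because
\[
(10\Gamma^2)^{2k-1}+8^k/\alpha\le(10\Gamma^2)^{2k}\le\Lambda.
\]
\qed

\subsection{Proof of Theorem \ref{thm:cont}}

By Theorem \ref{thm:tail}, the null rejection probability is at most $\sum_j\alpha/\{j(j+1)\}=\alpha$.

Let $\nu$ have a density $f$ near $c$ with jump $J\ne0$. Choose $a>0$ such that $\{f(c+x)-f(c-x)\}/J\ge1/2$ for $0<x<a$. Then
\[
|H_\delta(\nu)|\ge\frac{|J|}2\int_0^a\frac{x\,dx}{x^2+\delta^2}-\frac1a\ge\frac{|J|}2\log\frac a\delta-\frac1a.
\]
At $\delta=\delta_j$ this grows like $j^3$, so $\nu$ lies in the rejection region. The region is open because each $H_\delta$ integrates a bounded continuous function. Consistency follows from the portmanteau theorem. \qed

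\subsection{Proof of Theorem \ref{thm:main}}

\noindent\textit{Claim (i):} Fix $k$, and write $\xi=\xi_k$ and $\alpha_k=\alpha/\{k(k+1)\}$. Then $\xi\ge100k/\alpha_k$. Since $\log x\le x/4$ for $x\ge10$, we have $\log\xi\le150k^2/\alpha$. The factor in Theorem \ref{thm:freq} at level $\alpha_k$ thus satisfies
\[
\Lambda\le(1.5\cdot10^7\,k^6/\alpha^2)^{4k}\le(10k/\alpha)^{30k}=\sqrt\xi.
\]
Let $D:=(2\xi)^{m+1}\int|\tilde w|$ and $\tau:=(2\xi)^{m+1}\int_{|\omega|>\sqrt\xi}|\tilde w|$. For $l=1,2$, define
\[
\psi_l(x):=\frac1D\Re\Big[(-\ii l\xi)^{m+1}\int_{|\omega|\le\sqrt\xi}\tilde w(\omega)e^{\ii(l\xi+\omega)(x-c)}\,d\omega\Big].
\]
Then $\psi_l\in\mathcal{W}(l\xi,\sqrt\xi)$ and $|\hat J(l\xi)-D\hat\nu(\psi_l)|\le\tau$. By Theorem \ref{thm:freq}, with probability at least $1-\alpha_k$,
\begin{align*}
|\hat J(\xi)|&\le\tau+\sqrt\xi\,\big\{|\hat J(\xi)-\hat J(2\xi)|+2\tau+D\xi^{-k/2}\big\}\\
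&\le\sqrt\xi\,\big\{|\hat J(\xi)-\hat J(2\xi)|+\gamma_k\big\}.
\end{align*}
The claim follows because $\sum_k\alpha_k=\alpha$.

\medskip

\noindent\textit{Claim (ii):} Below, $C$ denotes constants that depend only on $(m,r,w,A)$, and $\xi\ge1$. By Leibniz's rule, $v(x):=w(x)f_0(c+x)$ satisfies $\sup|v^{(j)}|\le C^{j+1}(j!)^2$. Integrating by parts $j$ times bounds $|\int v(x)e^{\ii\omega x}dx|$ by $C(Cj^2/|\omega|)^j$. Taking $j$ to be the integer part of a small multiple of $\sqrt{|\omega|}$ gives the bound $C\exp(-\sqrt{|\omega|}/C)$. The same bound holds for $|\tilde w(\omega)|$, so
\[
\int_{|\omega|>\sqrt\xi}|\tilde w|\le C\exp(-\xi^{1/4}/C).
\]

Now let $v(x):=w(x)u(c+x)$ and $J_j:=u^{(j)}(c+)-u^{(j)}(c-)$. Since $w=1$ near zero, integrating by parts $m+2$ times on each side of zero yields
\[
(-\ii\xi)^{m+1}\int v(x)e^{\ii\xi x}dx=J_m+\frac1{-\ii\xi}\Big(J_{m+1}+\int_{x\ne0}v^{(m+2)}(x)e^{\ii\xi x}dx\Big).
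\]
One more integration by parts shows that replacing $\nu$ by $\hat\nu$ changes the integral defining $\hat J(\xi)$, including its prefactor, by at most $C\xi^{m+2}\Delta$. For $\xi=\xi_k$ we conclude that
\begin{equation}\label{eq:expansion}
|\hat J(\xi)-\varepsilon J_m|+|\hat J(2\xi)-\varepsilon J_m|+\gamma_k\le C\mathcal{E},
\end{equation}
where
\[
\mathcal{E}:=\varepsilon/\xi+\xi^{m+2}\big\{\Delta+\xi^{-k/2}+\exp(-\xi^{1/4}/C)\big\}.
\]

Let $\ell:=\log(1/\Delta)$ and choose $k=\lceil\sqrt{\ell/\log\ell}\,\rceil$. As $\Delta\to0$,
\[
\log\xi=(30+o(1))\sqrt{\ell\log\ell},\qquad\tfrac k2\log\xi=(15+o(1))\ell.
\]
For small $\Delta$, each of the three terms in braces is thus at most $\Delta$. The assumed lower bound on $\varepsilon$ then gives
\[
\frac{\sqrt\xi\,\mathcal{E}}\varepsilon\le\xi^{-1/2}+3\xi^{m+5/2}\exp\big\{-30(m+3)\sqrt{\ell\log\ell}\big\}\to0.
\]
By \eqref{eq:expansion}, the left-hand side of \eqref{eq:test2} is at least $\varepsilon(1/A-o(1))$ and the right-hand side is $\varepsilon\cdot o(1)$, uniformly over all admissible $\nu$, $\hat\nu$, and $\varepsilon$. So the test rejects when $\Delta$ is small enough.

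\medskip

\noindent\textit{Claim (iii):} Let $\nu:=\E[\hat\nu\mid\mathcal{F}_n]$. Given $\mathcal{F}_n$, the variable $\hat\nu([c-r,x])$ is a sum of independent terms with values in $[0,n_l/n]$, so its variance is at most $1/(4n_*)$. Hence $\E d(\hat\nu,\nu)\le r/\sqrt{n_*}$, and $d(\hat\nu,\nu)\le\Delta:=n_*^{-1/2}\log n_*$ with probability tending to one. For large $n_*$ we have $\log(1/\Delta)\le\frac12\log n_*$, and the resulting factor $1/\sqrt2$ in the exponent absorbs the factor $\log n_*$ in $\Delta$. Thus \eqref{eq:rate} implies the condition in (ii). \qed

\subsection{Proof of Theorem \ref{thm:general}}

Since $\nu$ is not a normal mixture, the continuous function $\omega\mapsto e^{\omega^2/2}\int e^{\ii\omega x}d\nu(x)$ is not a characteristic function. By Bochner's theorem, it is not positive definite. So there are finitely many $\omega_j\in\R$ and $\beta_j\in\mathbb{C}$ such that the real function
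\[
\psi(x):=\sum_{j,l}\beta_j\bar\beta_l\,e^{(\omega_j-\omega_l)^2/2}e^{\ii(\omega_j-\omega_l)x}
\]
has $\nu(\psi)=-b<0$. Rescale so that the absolute values of its coefficients sum to at most one. Under Assumption \ref{ass:null}, $\E\psi(T_i)=|\sum_j\beta_je^{\ii\omega_jh_i}|^2\ge0$. Therefore
\[
\Psi(Z):=\hat\nu(\psi)-\nu(\psi)
\]
has mean at least $b$. It is of the form \eqref{eq:wave}, where $M$ has total variation at most $2$ and is supported on $\{|\omega|\le\Omega\}$, with $\Omega:=\max_{j,l}|\omega_j-\omega_l|$.

Summing the exponential series in \eqref{eq:Psij} gives, for every $z$,
\[
\sum_{j\ge0}\frac{(-1)^j}{j!}\Psi_j(z)=\int e^{-|\omega|^2/2}\,dM(\omega)=\E\Psi(Z)\ge b.
\]
Moreover, $\E|\Psi_j(Z)|/j!\le2\E(\Omega^2+\Omega|Z_1|+\Omega|W|)^j/j!$, and the right-hand side is summable and does not depend on $(n,h,\Sigma)$. Choose $j_0$ so that its sum over $j>j_0$ is at most $\alpha b/4$. By Markov's inequality, with probability at least $1-\alpha/2$,
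\begin{equation}\label{eq:head}
\sum_{j\le j_0}|\Psi_j(Z)|/j!\ge b/2.
\end{equation}

Apply Lemma \ref{lem:iterate} with $k=4j_0+2$ and $\xi\ge\max\{\Omega,100k/\alpha\}$. On the event in that lemma, $|\Psi(Z)|<\xi^{-k/2}$ implies that the left-hand side of \eqref{eq:head} is at most $6(4\Gamma^2)^{j_0}/\xi$. Because $\Gamma$ grows like $\log\xi$, we can fix $\xi$, depending only on $\nu$ and $\alpha$, so that this is less than $b/2$. Then $\Pr(|\Psi(Z)|<\xi^{-k/2})\le\alpha$, and we take
\[
\mathcal{O}:=\{\tilde\nu:|\tilde\nu(\psi)-\nu(\psi)|<\xi^{-k/2}\}.
\]
\qed

\subsection{Proof of Theorem \ref{thm:boundary}}

Condition on $U$, and let $\mu_i:=h_i+b_i'U$. The $|X_{il}|$ are then independent, with densities
\[
f_i(x)=\frac1{s_i}\Big\{\phi\Big(\frac{x-\mu_i}{s_i}\Big)+\phi\Big(\frac{x+\mu_i}{s_i}\Big)\Big\}
\]
on $x\ge0$ and CDFs $F_i$. Let $f_i^*$ be the density of the absolute value that a $p$-hacker reports. Under the minimum strategy, $f_i^*=2F_if_i$. Under the threshold strategy, with $c=1.96$, we have $f_i^*=2F_if_i$ below $c$ and $f_i^*=\{1+F_i(c)\}f_i$ above $c$.

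\medskip

\noindent\textit{Claim (i):} The distribution $\E[\hat\nu\mid U]$ has density $f_0+\varepsilon_nu$, where
\[
f_0(x)=\frac1{2n}\sum_if_i(x),\qquad u(x)=\frac1{2n}\sum_i\{f_i^*(|x|)-f_i(x)\},
\]
and the formula for $f_i$ is used on all of $\R$. Since $s_i\ge1/B$ and $\sup|\phi^{(j)}|\le j!$, parts (i) and (ii) of Assumption \ref{ass:break} hold with a constant that depends only on $B$. Under the threshold strategy,
\[
u(c+)-u(c-)=\frac1{2n}\sum_if_i(c)\{1-F_i(c)\}.
\]
Under the minimum strategy, $u$ is continuous at zero and
\[
u'(0+)-u'(0-)=\frac2n\sum_if_i(0)^2.
\]
All summands are positive. For any $R>0$, those with $|\mu_i|\le B+R$ are bounded below by a positive constant that depends only on $(B,R)$.

The expected fraction of indices with $|b_i'U|>R$ is at most $1/R^2$. So with probability at least $1-2B/R^2$, at least $n/(2B)$ indices have $|\mu_i|\le B+R$, and Assumption \ref{ass:break} holds with some $A=A(B,R)$. By Theorem \ref{thm:main}(iii) with $n_*=n$ and $m\le1$, the lower limit of the power is at least $1-2B/R^2$. Let $R\to\infty$.

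\medskip

\noindent\textit{Claim (ii):} Under both strategies, $0\le f_i^*\le2f_i$. Given $U$, the likelihood ratio of $|T_i|$ relative to honest reporting therefore lies in $[1-\varepsilon_n,1+\varepsilon_n]$. By conditional independence, the $\chi^2$ divergence between the joint distributions is at most $(1+\varepsilon_n^2)^n-1$. Their total variation distance is thus at most $\frac12(e^{n\varepsilon_n^2}-1)^{1/2}$. The same bound holds after averaging over $U$, and it tends to zero. \qed

\end{document}
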